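# EIGENGAPS OF CONVOLUTION OPERATORS: THE LEAST GAP OF A LOG-CONCAVE CLUSTER

Claude

*Autonomous unpublished manuscript*

Spectral methods recognize a cluster through the gap between the top two eigenvalues of its kernel operator. This paper determines how small that gap can be for the Gaussian kernel with bandwidth $\omega$ and a log-concave cluster, with or without degree normalization. When the diameter is given, the answer is exact: in every dimension and at every bandwidth, the uniform distribution on a segment has the smallest relative gap. The fundamental gap theorem of Andrews and Clutterbuck and the Payne–Weinberger inequality are the limits $\omega\to0$ of this result. When the covariance is the identity on $\mathbb R^d$, the smallest relative gap is of order $\min\{1,(\omega^2+\omega^{10})/d^2\}$, up to absolute constants. Hence the bandwidth that guarantees a gap is of order $d^{1/5}$, although a constant bandwidth suffices for a Gaussian cluster. For a general covariance matrix we obtain the corresponding bounds, up to logarithmic factors, in terms of an effective dimension. The results give explicit conditions under which the top of the spectrum of a mixture identifies its components.

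**1. Introduction.** Spectral clustering groups data $x_1,\ldots,x_n\in\mathbb R^d$ by the eigenvectors of the matrix $K(x_i,x_j)/n$ or of its degree-normalized version. The usual kernel is $K(x,y)=e^{-\|x-y\|^2/(2\omega^2)}$. For a sample from $P$, the population versions of the two matrices are

$$\mathcal K_Pf(x)=\int K(x,y)f(y)\,dP(y),\qquad \mathcal N_Pf=\frac{\mathcal K_Pf}{\mathcal K_P1}.$$

Shi, Belkin and Yu [19] showed that the top eigenfunction of a mixture is close to that of one of its components when the overlap between components is small compared with an eigengap. They built their data spectroscopic algorithm on this principle. They also pointed out that eigengaps may vanish if the bandwidth is too small, and left the choice of bandwidth open, particularly in high dimension. Later analyses of normalized spectral clustering, by Schiebinger, Wainwright and Yu [18] and by García Trillos, Hoffmann and Hosseini [6], likewise take the indivisibility of each component as a parameter. Using any of these results requires a lower bound on the gap of a single cluster.

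Some assumption on shape is needed. For an arbitrary distribution of diameter $D$, Hopf's inequality [9] bounds the ratio of the top two eigenvalues by $\tanh(D^2/4\omega^2)$. This leaves an exponentially small gap, and two equal atoms attain it. We take a single cluster to be a log-concave distribution. This class includes Gaussians and uniform distributions on convex sets of any dimension.

Sharp bounds are known for the differential operators that appear as $\omega\to0$. On a convex domain of diameter $D$, the Neumann gap is at least $\pi^2/D^2$ (Payne and Weinberger [17]) and the Dirichlet gap is at least $3\pi^2/D^2$ (Andrews and Clutterbuck [2]). See [1, 20] for recent refinements. In terms of covariance, the conjecture of Kannan, Lovász and Simonovits [10] asserts that a log-concave distribution has no worse bottleneck than a Gaussian with the same covariance. Klartag [11] proved this up to a logarithmic factor.

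In this paper we address both questions for the kernel operators themselves. The diameter theorems hold in exact form at every bandwidth. The covariance principle fails by a factor as large as $d^2$, and we find the order of the loss at every bandwidth. To our knowledge, both results are new. The first is proved with the two-point maximum principle of [2]. The second uses the slicing and thin-shell theorems of Klartag and Lehec [12, 13] to control how far the top eigenfunction can move the mass of $P$.

Section 2 fixes notation and lists the results that we cite. Sections 3 and 4 treat clusters of given diameter and of given covariance. Section 5 applies the bounds to mixtures, and Section 6 discusses their limits. Appendix A constructs the clusters with small gap, and Appendix B contains the longer proofs.

## 2. Notation and mathematical preliminaries.

2.1. *The two operators.* The operator $\mathcal K_P$ is positive semi-definite and compact on $L^2_P$, with eigenvalues $\lambda_0>\lambda_1\ge\cdots$. Its top eigenfunction $\phi_0$, with $\int\phi_0^2\,dP=1$, is positive [19, Theorem 2].

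Put $a=\phi_0$ in the *unnormalized case* and $a=1$ in the *normalized case*. Let $(X,X')$ have law proportional to

$$(2.1)\qquad a(x)a(x')K(x,x')\,dP(x)\,dP(x'),$$

and let $\nu$ be the law of $X$. The operator

$$Qf(x)=E[f(X')\mid X=x]=\frac{\mathcal K_P(af)(x)}{\mathcal K_Pa(x)}$$

is self-adjoint and positive semi-definite on $L^2_\nu$. We write $\theta(P)$ for its norm on functions of mean zero and call $1-\theta(P)$ the *relative gap*. In the unnormalized case $\theta(P)=\lambda_1/\lambda_0$. In the normalized case $1-\theta(P)$ is the spectral gap of the normalized Laplacian $I-\mathcal N_P$. **Unless a case is specified, each statement holds in both cases.**

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\gamma_t$ for the $N(0,tI)$ density, $P_E$ for the marginal of $P$ on a subspace $E$, and KL for relative entropy. The Poincaré constant $\mathsf C(\mu)$ is the least number such that $\operatorname{Var}_\mu f\le\mathsf C(\mu)\int\|\nabla f\|^2d\mu$ for all locally Lipschitz $f$.

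2.2. *Log-concave distributions.* Let $\mu$ have a log-concave density $p$ on $\mathbb R^k$ and covariance $\Sigma$. We use the following known results.

- **(L1)** Marginals and convolutions preserve log-concavity. If $p(x)e^{\|x\|^2/(2v)}$ is log-concave, then $\Sigma\preceq vI$ (Prékopa; Brascamp and Lieb [4]).
- **(L2)** $c^k\le\|p\|_\infty\sqrt{\det\Sigma}\le C^k$. The lower bound is elementary. The upper bound is the slicing theorem (Klartag and Lehec [12], using Guan [7]).
- **(L3)** If $\mu$ is centered and $\Sigma=I$, then $\operatorname{Var}_\mu\|x\|^2\le Ck$ (Klartag and Lehec [13]).
- **(L4)** $\mathsf C(\mu)\le C\sup\operatorname{Var}_\mu f$, where the supremum is over 1-Lipschitz $f$ (Milman [16]). Also $\mathsf C(\mu)\le C\|\Sigma\|\log(2k)$ (Klartag [11]).

The functions $\lambda_0^{-n}\mathcal K_P^n1$ converge in $L^2_P$ to a positive multiple of $\phi_0$. Applying $\mathcal K_P$ once more shows that they also converge pointwise, together with their gradients. By (L1), $a$ and $\nu$ are therefore log-concave whenever $P$ is.

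The next lemma is of a standard type; compare Klartag and Ordentlich [14].

LEMMA 1. *If $P$ has a log-concave density and $\mathbf e$ is a unit vector, then*

$$\frac{2\operatorname{Var}(\mathbf e\cdot X)}{\omega^2}\le\frac1{1-\theta(P)}\le2+\frac{2\,\mathsf C(\nu)}{\omega^2}.$$

PROOF. The density of $X-X'$ is even, and it is $\gamma_{\omega^2}$ times a log-concave function. By (L1), $E[\mathbf e\cdot(X-X')]^2\le\omega^2$. The test function $\mathbf e\cdot x$ gives the first inequality.

For bounded $f$ we have $\nabla Qf(x)=\omega^{-2}\operatorname{Cov}(f(X'),X'\mid X=x)$. The conditional covariance of $X'$ is at most $\omega^2I$ by (L1), so

$$\|\nabla Qf\|^2\le\omega^{-2}[Q(f^2)-(Qf)^2].$$

If $f$ has mean zero, it follows that $\|Qf\|^2\le\mathsf C(\nu)\omega^{-2}(\|f\|^2-\|Qf\|^2)$ in $L^2_\nu$. Thus $1/(1-\theta^2)\le1+\mathsf C(\nu)/\omega^2$, which gives the second inequality. □

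## 3. Clusters of given diameter.

3.1. *The least gap.* Let $U_D$ be the uniform distribution on $[-D/2,D/2]$.

THEOREM 1 (Fundamental gap at every bandwidth). *Let $P$ be a log-concave distribution on $\mathbb R^d$ whose support has diameter at most $D$. Then, for every $\omega>0$,*

$$\theta(P)\le\theta(U_D).$$

*Equality holds for the uniform distribution on a segment of length $D$.*

The right side depends only on $D/\omega$ and is found from a one-dimensional eigenvalue problem. For the uniform distribution on a convex body, it is standard that $2(1-\theta)/\omega^2$ tends, as $\omega\to0$, to the Dirichlet gap in the unnormalized case and to the Neumann gap in the normalized case. The bounds $3\pi^2/D^2$ and $\pi^2/D^2$ are thus the two limits of Theorem 1. Its proof uses neither of them.

3.2. *A comparison theorem.* Call $w:\mathbb R^d\to(0,\infty)$ *regular* if $\log w(x)=-\kappa\|x\|^2/2+\psi(x)$, where $\kappa\ge0$ and $\nabla\psi$ is bounded and Lipschitz. Products of regular functions are regular. So are Gaussian convolutions of compactly supported measures.

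Let $\bar w$ be even and regular on $\mathbb R$. Following the modulus of concavity of [2], write $w\prec\bar w$ if, for all $x\ne y$,

$$(3.1)\qquad[\nabla\log w(x)-\nabla\log w(y)]\cdot\mathbf e\le2(\log\bar w)'(r/2),$$

where $r=\|x-y\|$ and $\mathbf e=(x-y)/r$. Two such relations can be multiplied. The relation $w\prec1$ says that $w$ is log-concave.

THEOREM 2 (Comparison with the line). *Let $P_0$ be log-concave with support of diameter at most $D$, and let $w\prec\bar w$. If $dP\propto w\,dP_0$ and $d\bar P\propto\bar w\,dU_D$, then $\theta(P)\le\theta(\bar P)$ for every $\omega>0$.*

The proof is in Appendix B. Theorem 1 is the case $w=\bar w=1$. The theorem also shows that the two Gaussian examples of [19] are extremal.

COROLLARY 1 (Gaussian models). *In the unnormalized case, the following hold in every dimension.*

1. *If $P$ has a density $p$ and $p(x)e^{\|x\|^2/(2\sigma^2)}$ is log-concave, then $\theta(P)\le\theta(N(0,\sigma^2))$.*
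2. *If $P=\mu*N(0,\sigma^2I)$, where $\mu$ is any distribution of diameter at most $\Delta$, then*
$$\theta(P)\le\theta\big(\tfrac12N(-\Delta/2,\sigma^2)+\tfrac12N(\Delta/2,\sigma^2)\big).$$

PROOF. Restrict $P$ to the centered ball of diameter $D$, apply Theorem 2, and let $D\to\infty$. The eigenvalues converge because the operators are compact. For part 1, which is close to [4], take $w$ and $\bar w$ Gaussian.

For part 2, take $P_0$ uniform, $w=\mu*\gamma_{\sigma^2}$ and $\bar w(s)=e^{-s^2/2\sigma^2}\cosh(\Delta s/2\sigma^2)$. Then $\sigma^2\nabla\log w(x)=m(x)-x$, where $m(x)$ is the posterior mean of the center given $x$. The log-likelihood ratio of the posteriors at $x$ and $y$ oscillates by at most $A=r\Delta/\sigma^2$.

A likelihood ratio with values in $[l,le^A]$ gives total variation at most

$$\frac{(1-l)(le^A-1)}{l(e^A-1)}\le\tanh(A/4).$$

Hence $[m(x)-m(y)]\cdot\mathbf e\le\Delta\tanh(r\Delta/4\sigma^2)$, which is (3.1). □

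## 4. Clusters of given covariance.

4.1. *The critical bandwidth.* Let $\Sigma$ have eigenvalues $v_1\ge\cdots\ge v_d>0$. Define two effective dimensions by

$$\rho_i=\frac{v_i}{v_i+\omega^2},\qquad N=\sum_i\rho_i^2,\qquad N_*=\Big(\sum_i\frac{\rho_i}{\sqrt i}\Big)^2.$$

They satisfy $N\le N_*\le N\log(ed)$. The first inequality follows from $\rho_i\sqrt i\le\sqrt{N_*}$, and the second from the Cauchy–Schwarz inequality.

THEOREM 3 (Least gap for a given covariance).

1. *Every log-concave $P$ with covariance $\Sigma$ satisfies*
$$\frac1{1-\theta(P)}\le C\Big[1+\frac{v_1}{\omega^2}\big(N_*^2+\log2d\big)\Big].$$
2. *Some log-concave $P$ with covariance $\Sigma$ satisfies*
$$\frac1{1-\theta(P)}\ge c\Big[1+\frac{v_1}{\omega^2}N^2\Big].$$
*In the unnormalized case, part 2 assumes $v_1\le e^{cN}(\omega^2+v_d)$.*

Part 1 is proved in Appendix B and part 2 in Appendix A. The two bounds agree up to a factor $C\log^2(2d)$. The extra assumption holds automatically if $\Sigma=I$ or $\omega^2\ge v_1$.

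For $\omega^2\ge v_1$, the quantity $N$ is of order $\operatorname{tr}\Sigma^2/\omega^4$. So, up to logarithmic factors, the smallest bandwidth that guarantees a gap is

$$\omega_*=\|\Sigma\|^{1/10}(\operatorname{tr}\Sigma^2)^{1/5}.$$

For isotropic clusters the logarithms disappear.

COROLLARY 2 (Isotropic clusters). *For all $d\ge1$ and $\omega>0$,*

$$c\min\Big\{1,\frac{\omega^2+\omega^{10}}{d^2}\Big\}\le\inf_P\,[1-\theta(P)]\le C\min\Big\{1,\frac{\omega^2+\omega^{10}}{d^2}\Big\},$$

*where the infimum is over log-concave distributions on $\mathbb R^d$ with covariance $I$.*

PROOF. Here $N=d/(1+\omega^2)^2$ and $N_*\le4N$, so only the term $\omega^{-2}\log2d$ needs to be absorbed. For $\omega\le1$ it is at most $Cd^2/\omega^2$. For $\omega\ge1$ it is at most $Cd^{2/5}/\omega^2\le C(1+d^2/\omega^{10})$. □

The exponent has a simple explanation. For $\omega\ge1$, the measure $\nu$ favors points whose squared norm is smaller than usual by about $d/\omega^2$. Such points have $P$-probability about $e^{-cd/\omega^4}$. On an event that rare, a coordinate with exponential tails can spread over a length $d/\omega^4$. A walk with steps of size $\omega$ needs $d^2/\omega^{10}$ steps to cross that length.

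4.2. *Entropy and covariance.* Two results show that nothing worse can happen. The first limits how many directions can be stretched at a given cost in entropy. We state it in a form that allows some smoothing.

LEMMA 2. *Let $P$ and $\mu$ have log-concave densities on $\mathbb R^d$, with covariance eigenvalues $v_1\ge v_2\ge\cdots$ and $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and let $H\ge0$. Suppose that every subspace $E$ carries a log-concave distribution $\mu'$ with*

$$\operatorname{Cov}\mu'\succeq\tfrac14\operatorname{Cov}\mu_E,\qquad\mathrm{KL}(\mu'\,\|\,P_E)\le H+2\dim E.$$

*Then $\sigma_k^2\le Cv_{\lceil k/2\rceil}(1+H/k)^2$ for all $k$. In particular, this holds with $H=\mathrm{KL}(\mu\,\|\,P)$.*

The second turns the variance bound (L3) into a Gaussian lower tail.

PROPOSITION 1 (Lower tail of the norm). *Let $Z$ have an even log-concave density with covariance eigenvalues $1\ge w_1\ge w_2\ge\cdots$, and put $T=(\sum_kw_k/\sqrt k)^2$. Then*

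$$\log Ee^{-s(\|Z\|^2-E\|Z\|^2)}\le Cs^2T,\qquad0\le s\le8.$$

For covariance $I$ this gives $\Pr(\|Z\|^2\le(1-\varepsilon)d)\le e^{-c\varepsilon^2d}$, as for a Gaussian vector. See Guédon and Milman [8] for earlier deviation bounds. Both proofs are in Appendix B.

## 5. Mixture distributions.

Let $P=\sum_{g=1}^G\pi^gP^g$, and suppose that $\theta(P^g)\le\theta<1$ for all $g$. Sections 3 and 4 provide such a $\theta$ from the diameters or covariances of the components. Measure the overlap by

$$\eta^2=\sum_{g\ne h}\pi^g\pi^h\iint K^2\,dP^g\,dP^h,\qquad\ell=\max_g\frac{\sum_{h\ne g}w_{gh}}{\sum_hw_{gh}},$$

where $w_{gh}=\pi^g\pi^h\iint K\,dP^g\,dP^h$.

PROPOSITION 2 (Top spectrum of a mixture).

1. *In the unnormalized case, $\lambda_G\le\theta\lambda_0+\eta$. For every unit eigenfunction $\phi$ with eigenvalue $\lambda>\theta\lambda_0$, there are numbers $c_g$ such that*
$$\sum_g\pi^g\|\phi-c_g\phi_0^g\|^2_{L^2_{P^g}}\le\frac{\eta^2}{(\lambda-\theta\lambda_0)^2}.$$
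2. *In the normalized case, the min–max values $\mu_0\ge\mu_1\ge\cdots$ of $\mathcal N_P$ satisfy $1-\mu_{G-1}\le2\ell$ and $1-\mu_G\ge(1-\theta)/G$.*

PROOF. Attaching to each point its component label does not change the nonzero spectrum. On the labeled space, $\mathcal K_P$ has diagonal blocks $\pi^g\mathcal K_{P^g}$ and an off-diagonal part of Hilbert–Schmidt norm $\eta$. Since $\pi^g\lambda_0^g\le\lambda_0$, the diagonal part has norm at most $\theta\lambda_0$ on the orthogonal complement of the $G$ functions $\phi_0^g$. Weyl's inequality gives the bound on $\lambda_G$. Projecting the eigenvalue equation onto that complement gives the rest of part 1.

For part 2, functions of the label alone give $1-\mu_{G-1}\le2\ell$. Now put

$$A=\iint K(x,y)f(x)f(y)\,dP\,dP,\qquad B=\iint K(x,y)f(x)^2\,dP\,dP,$$

and define $A_g,B_g$ in the same way from $\pi^gP^g$. After $G$ linear constraints on $f$, we have $A_g\le\theta B_g$ for all $g$. Positive semi-definiteness gives $A\le G\sum_gA_g$. Since $B-A=\frac12\iint K(x,y)[f(x)-f(y)]^2\,dP\,dP$, we also have $B-A\ge\sum_g(B_g-A_g)$. Hence $G\theta(B-A)\ge(1-\theta)A$, and so $B-A\ge(1-\theta)B/G$. □

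Thus the redundant eigenfunctions described in [19] cannot appear much above the level $\theta\lambda_0$. In the normalized case, at most $G$ eigenvalues exceed $1-(1-\theta)/G$, whatever the weights and overlaps. Exactly $G$ do once $\ell<(1-\theta)/(2G)$.

**6. Conclusions and discussion.** For a log-concave cluster of given diameter, the worst case is one-dimensional and can be computed. For a cluster of given covariance, the worst case is high-dimensional, and the Gaussian formula is a poor guide to it. On whitened high-dimensional data, typical distances are about $\sqrt{2d}$, so the bandwidth rule (4.1) of [19] selects $\omega\approx\sqrt2$. A Gaussian cluster then has a gap of constant order, while another log-concave cluster with the same covariance has a gap of order $d^{-2}$. Degree normalization does not change this.

All of these are population results. In high dimension $\lambda_0$ can be very small, and a very large sample may be needed before the kernel matrix reflects them. We have not removed the logarithms for general $\Sigma$, nor treated the unnormalized case when the extra assumption in Theorem 3 fails. We also do not know whether Theorem 1 holds for the exponential kernel.

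## APPENDIX A

This appendix proves part 2 of Theorem 3. The idea of tying one coordinate to the norm of the others, so that a Gaussian factor inflates the covariance, is not new; see Bizeul [3].

By scaling and rotating, take $\omega=1$ and $\Sigma$ diagonal. Write $x=(s,y)$ with $y=(y_2,\ldots,y_d)$, and put

$$\delta_i=\frac{v_i}{4(1+2v_i)},\qquad M=\sum_{i\ge2}\delta_i,\qquad R=\sum_{i\ge2}\delta_i^2.$$

Since $\delta_i\ge\rho_i/8$, we have $N\le1+64R$. Assume first that $R\ge9$.

We use the inequalities of Laurent and Massart [15]. For independent standard normal $\xi_i$ and $a_i\ge0$, let $S=\sum a_i(\xi_i^2-1)$. Then each of the events $S\le-2\|a\|_2\sqrt t$ and $S\ge2\|a\|_2\sqrt t+2\|a\|_\infty t$ has probability at most $e^{-t}$.

*Construction.* Let $P_0$ have the log-concave density proportional to

$$e^{-\|y\|^2/2}\,\mathbf 1\Big\{|s|+\sum_i\delta_iy_i^2\le M-R\Big\}.$$

By symmetry it is centered with diagonal covariance. By (L1), $Ey_i^2\le1$.

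The density of $s$ is proportional to $F(M-R-|s|)$, where $F(t)=\Pr(\sum\delta_i\xi_i^2\le t)$ is log-concave by (L1). The lower tail bound gives $F(M-R)\le e^{-R/4}$. Chebyshev's inequality gives $F(M+R)\ge1/2$. By concavity, the slope of $\log F$ to the left of $M-R$ is at least $(R/4-\log2)/(2R)\ge1/16$. So $|s|$ is stochastically smaller than an exponential variable of mean 16, and $Es^2\le512$.

Multiply the $i$th coordinate by a number $\alpha_i>0$ so that the resulting distribution $P$ has covariance $\Sigma$. Then $\alpha_1^2\ge v_1/512$, and $\alpha_i^2\ge v_i$ for $i\ge2$. Let $\Gamma=N(0,\operatorname{diag}(\alpha_2^2,\ldots,\alpha_d^2))$. Then $P$ is proportional to the restriction of $ds\otimes\Gamma$ to a convex set $\Omega$ that contains $[-L,L]\times B$, where

$$L=\alpha_1R,\qquad B=\Big\{y:\sum_i\delta_iy_i^2/\alpha_i^2\le M-2R\Big\}.$$

We have $L^2\ge cv_1N^2$, so there is nothing to prove unless $L\ge1$.

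Let $\nu_\Gamma$ be the measure $\nu$ associated with $\Gamma$. It has independent $N(0,\alpha_i^2\tau_i)$ coordinates, where

$$\tau_i=(1+4\alpha_i^2)^{-1/2}\qquad\text{or}\qquad\tau_i=\frac{1+\alpha_i^2}{1+2\alpha_i^2}.$$

The first formula is for the unnormalized case [19, Proposition 1]. The second is for the normalized case and follows directly from (2.1). The first is at most the second, which is at most $1-4\delta_i$.

Under $\nu_\Gamma$, the sum defining $B$ therefore has mean at most $M-4R$. With $\tau=\max\tau_i\le1$, the upper tail bound gives

$$(\mathrm A.1)\qquad\nu_\Gamma(B^c)\le e^{-R/(4\tau)}\le1/8.$$

*Normalized case.* Let $(Y,Y')$ be the pair (2.1) for $\Gamma$, and let $\xi$ be an independent standard normal variable. Under $\nu$, the density of $s$ is proportional to

$$g(s)=\Pr\{(s,Y)\in\Omega,\ (s+\xi,Y')\in\Omega\}\le1.$$

For $|s|\le L$, (A.1) gives $g(s)\ge\frac34\Pr(0\le\xi\le1)\ge\frac14$. So the density of $s$ is at most $2/L$, and its variance is at least $L^2/48$. Lemma 1 gives $1-\theta(P)\le24/L^2$.

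*Unnormalized case.* Up to a constant factor, $\mathcal K_P$ is the compression to $\Omega$ of $\mathcal K_{ds}\otimes\mathcal K_\Gamma$. The latter has norm $\Lambda=\sqrt{2\pi}\,\lambda_0(\Gamma)$.

Consider the functions $f(s)\phi_\Gamma(y)\mathbf 1_B(y)$. Here $\phi_\Gamma$ is the top eigenfunction of $\mathcal K_\Gamma$, and $f$ lies in the span of the first two Dirichlet eigenfunctions of $[-L,L]$. Use $e^{-\zeta^2/2}\ge1-\zeta^2/2$ on the Fourier side in $s$, and use $\mathcal K_\Gamma\succeq\lambda_0(\Gamma)\,\phi_\Gamma\otimes\phi_\Gamma$ in $y$. On this two-dimensional space the Rayleigh quotient is then at least $\Lambda(1-\pi^2/2L^2)\nu_\Gamma(B)$. Hence

$$1-\theta(P)\le\frac{\pi^2}{2L^2}+\nu_\Gamma(B^c).$$

In this case $\tau^{-2}\ge1+v_d$, so (A.1) gives $\nu_\Gamma(B^c)\le Ce^{-R/8}/[R^2(1+v_d)]$. Since $N\le65R$, the assumption on $v_1$, with $c\le1/520$, bounds this by $C/(v_1N^2)$.

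*Small $R$.* If $R<9$, then $N\le C$, and it suffices to obtain $1-\theta\le C/v_1$. Take $s$ uniform on $[-L,L]$ with $L=\sqrt{3v_1}$, and take $y$ Gaussian and independent of $s$. Both computations above apply with $B$ equal to the whole space. □

## APPENDIX B

We begin with the heat flow lemma behind Theorem 2. Its method is that of Andrews and Clutterbuck [2]. Conforti [5] proves a related preservation property by reflection coupling.

Let $\bar f$ be odd and nondecreasing. We say that $f$ *has modulus* $\bar f$ if $f(x)-f(y)\le2\bar f(\|x-y\|/2)$ for all $x,y$.

LEMMA 3. *Let $u\prec\bar u$ be regular, and put $u_t=u*\gamma_t$ and $\bar u_t=\bar u*\gamma_t$. Then $u_t\prec\bar u_t$. If $f,\bar f$ are bounded and continuous and $f$ has modulus $\bar f$, then $f_t=((fu)*\gamma_t)/u_t$ has modulus $\bar f_t=((\bar f\bar u)*\gamma_t)/\bar u_t$.*

PROOF. Write $u=e^{-\kappa\|x\|^2/2}g$. Then $u_t(x)$ is a Gaussian factor times $(g*\gamma_{t/(1+\kappa t)})(x/(1+\kappa t))$. The first and second derivatives of $g$ are bounded by a multiple of $g$, and convolution preserves such bounds. So $b=\nabla\log u_t$ is continuous up to $t=0$ and Lipschitz in $x$, uniformly in $t$. The same holds for the odd function $\bar b=(\log\bar u_t)'$.

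With $\mathcal A=\frac12\Delta+b\cdot\nabla$, the heat equation gives $\partial_tb=\mathcal Ab$ and $\partial_tf_t=\mathcal Af_t$, and likewise on the line. The function $\bar f_t$ is odd. It is nondecreasing because $t\bar f_t'$ is the covariance of two nondecreasing functions.

At a point $(x,y)$ with $x\ne y$, complete $\mathbf e$ to an orthonormal basis $\mathbf e,\mathbf e_2,\ldots,\mathbf e_d$. Define

$$\mathcal L=\tfrac12\partial^2_{(\mathbf e,-\mathbf e)}+\tfrac12\sum_{i\ge2}\partial^2_{(\mathbf e_i,\mathbf e_i)}+b(x)\cdot\nabla_x+b(y)\cdot\nabla_y,$$

where the second derivatives are taken along straight lines. The direction $\mathbf e$ is locally constant on each of these lines. Put $\beta=[b(x)-b(y)]\cdot\mathbf e$. For smooth $h$ and $\bar h$,

$$\mathcal L[h(x)-h(y)]=\mathcal Ah(x)-\mathcal Ah(y),\qquad\mathcal L[2\bar h(r/2)]=\bar h''(r/2)+\beta\bar h'(r/2).$$

Moreover,

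$$\mathcal L\beta=\partial_t\beta+\frac{\|b(x)-b(y)\|^2-\beta^2}{r}\ge\partial_t\beta.$$

Hence $Z=\beta-2\bar b(r/2)$ and $Y=f_t(x)-f_t(y)-2\bar f_t(r/2)$ satisfy

$$(\mathrm B.1)\qquad(\partial_t-\mathcal L)Z\le\bar b'(r/2)\,Z,\qquad(\partial_t-\mathcal L)Y=\bar f_t'(r/2)\,Z.$$

Both functions extend continuously by zero to the diagonal, grow at most linearly, and are nonpositive at $t=0$.

Let $\Phi=\varepsilon e^{At}(1+\|x\|^2+\|y\|^2)$. On a bounded time interval, a large $A$ gives $(\partial_t-\mathcal L)\Phi>\|\bar b'\|_\infty\Phi$ for every $\varepsilon>0$. If $Z$ ever reaches $\Phi$, it first does so at a positive time and off the diagonal. At that point $(\partial_t-\mathcal L)(Z-\Phi)\ge0$, which contradicts (B.1). Letting $\varepsilon\to0$ gives $Z\le0$. Then $(\partial_t-\mathcal L)Y\le0$, and the same argument gives $Y\le0$. □

PROOF OF THEOREM 2. Let $\Omega$ be the support of $P_0$, which is compact and convex, and let $J$ be the nearest-point map onto $\Omega$. Put

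$$\chi_n(x)=e^{-n\|x-Jx\|^2/2},\qquad\bar\chi_n(s)=e^{-n(|s|-D/2)_+^2/2}.$$

These functions are regular. Since $\nabla\log\chi_n=n(Jx-x)$ and $\|Jx-Jy\|\le\min(r,D)$, the left side of (3.1) for $\chi_n$ is at most $-n(r-D)_+$. So $\chi_n\prec\bar\chi_n$. Also $P_0*\gamma_\varepsilon$ is regular and log-concave. For any $h\prec\bar h$ we therefore have

$$hw\chi_n\,(P_0*\gamma_\varepsilon)\prec\bar h\bar w\bar\chi_n.$$

Apply Lemma 3 with $t=\omega^2$, and let first $\varepsilon\to0$ and then $n\to\infty$. As measures, the two sides converge weakly to multiples of $h\,dP$ and $\bar h\,d\bar P$. Their Gaussian convolutions converge pointwise with their gradients. This yields two facts.

(i) $\mathcal K_Ph\prec\mathcal K_{\bar P}\bar h$.

(ii) If a continuous $f$ on $\Omega$ has a continuous modulus $\bar f$ on $[-D/2,D/2]$, then $\mathcal K_P(hf)/\mathcal K_Ph$ has modulus $\mathcal K_{\bar P}(\bar h\bar f)/\mathcal K_{\bar P}\bar h$.

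For (ii), one first extends $f$ as $f\circ J$ and extends $\bar f$ by constants. This preserves the modulus.

Iterating (i) from $h=\bar h=1$ and passing to the limit gives $\phi_0\prec\bar\phi_0$. So $a\prec\bar a$ in both cases. By (ii), $Qf$ has modulus $\bar Q\bar f$ whenever $f$ has modulus $\bar f$.

Suppose that $\theta=\theta(P)>0$. The operator $Q$ has a continuous kernel on $\Omega$, so it has a smooth nonconstant eigenfunction $f$ with eigenvalue $\theta$. Scale $f$ to have modulus $\bar f(s)=s$ on $\Omega$. Then, for $x,y\in\Omega$,

$$\theta^n[f(x)-f(y)]\le2\,\bar Q^n\bar f(r/2).$$

The odd function $\bar f$ has mean zero under $\bar\nu$, and $\bar Q$ has a bounded kernel on the interval. So the right side is $O(\theta(\bar P)^{n-1})$. Choosing $f(x)>f(y)$ and letting $n\to\infty$ gives $\theta\le\theta(\bar P)$. □

The remaining proofs use two midpoint inequalities. Let $p$ be an upper semicontinuous log-concave density with maximum at $x_0$, and let $W=\log(p(x_0)/p)\ge0$. Where $p(x)>0$,

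$$(\mathrm B.2)\qquad p\Big(\frac{x+x_0}2\Big)\ge e^{W(x)/2}p(x),\qquad p\Big(\frac{x+y}2\Big)\ge e^{-W(x)/2}p(y).$$

PROOF OF LEMMA 2. Let $j=\lceil k/2\rceil$. Intersect the span of the top $k$ eigenvectors of $\operatorname{Cov}\mu$ with the span of the eigenvectors of $\operatorname{Cov}P$ of index at least $j$. The result is a subspace $E$ of dimension $m\ge k/2$ on which $\operatorname{Cov}P_E\preceq v_jI$ and $\operatorname{Cov}\mu'\succeq\sigma_k^2I/4$.

Let $p$ be the density of $P_E$. By (B.2), $\int e^{W/2}p\le2^m$. The variational formula for relative entropy gives

$$\tfrac12E_{\mu'}W\le H+2m+m\log2.$$

By Markov's inequality, $\mu'\{W\le Lm\}\ge1/2$ for $L=12+4H/m$.

Since $W$ is convex and $W(x_0)=0$, the set $\{W\le Lm\}$ lies in the dilate of $\{W\le m\}$ by the factor $L$ about $x_0$. The set $\{W\le m\}$ has volume at most $e^m/\|p\|_\infty\le(C\sqrt{v_j})^m$, by (L2). The density of $\mu'$ is at most $(C/\sigma_k)^m$, again by (L2). Hence $1/2\le(CL\sqrt{v_j}/\sigma_k)^m$, which is the claim. For the last assertion take $\mu'=\mu_E$. □

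PROOF OF PROPOSITION 1. Denote the left side by $\Psi(s)$. Let $\mu_s$ be the law of $Z$ tilted by $e^{-s\|z\|^2}$, and let $H(s)=\mathrm{KL}(\mu_s\,\|\,\mu_0)=s\Psi'-\Psi$. Then

$$H'=s\Psi'',\qquad\Psi''=\operatorname{Var}_{\mu_s}\|z\|^2.$$

The measure $\mu_s$ is even and log-concave. By Lemma 2 and (L1), its covariance eigenvalues satisfy

$$\sigma_k^2\le Cw_{\lceil k/2\rceil}+C\min\{H^2/k^2,\,1/s\}.$$

Under $\mu_s$ we can write

$$\|z\|^2=\sum_k(\sigma_k^2-\sigma_{k+1}^2)(Y_1^2+\cdots+Y_k^2),$$

where $Y$ is centered and log-concave with covariance $I$, and $\sigma_k=0$ beyond the dimension. Apply (L3) to each marginal $(Y_1,\ldots,Y_k)$ and sum by parts. This gives

$$\sqrt{\Psi''}\le C\sum_k\frac{\sigma_k^2}{\sqrt k}\le C\sqrt T+C\int_0^\infty\min\Big\{\frac{H^2}{x^2},\frac1s\Big\}\frac{dx}{\sqrt x}\le C\big(\sqrt T+H^{1/2}s^{-3/4}\big).$$

Thus $H'\le C(sT+s^{-1/2}H)$, with $H(0)=0$. Since $s^{-1/2}$ is integrable at zero, Gronwall's inequality gives $H\le Cs^2T$ on $[0,8]$. It follows that $\Psi''\le CT$ there. Finally, $\Psi(0)=\Psi'(0)=0$. □

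PROOF OF THEOREM 3, PART 1. Take $\omega=1$ and $\Sigma$ diagonal, and let $p$ be the density of $P$. We will verify the hypothesis of Lemma 2 for $\mu=\nu$ and $H=CN_*$.

Let $k_0$ be the number of $v_i>1$, so that $k_0\le4N_*$. Write $x=(u,y)$ with $u\in\mathbb R^{k_0}$, and factor the kernel as $K=K_1(u,u')K_2(y,y')$. Either block may be empty. Put

$$V=\prod_{i\le k_0}v_i^{-1/2},\qquad t_0=\sum_{i>k_0}v_i.$$

Let $M$ be the maximum of the density of $u$. By (L2), $M\le C^{k_0}V$.

*Step 1: A lower bound.* For $v>1$, the Fourier transform of $e^{-z^2/2}$ dominates that of $v^{-1/2}e^{-z^2/2v}$. Use this in the first $k_0$ coordinates, and then use Jensen's inequality. We obtain

$$(\mathrm B.3)\qquad\langle a,\mathcal K_Pa\rangle\ge\iint K\,dP\,dP\ge Ve^{-k_0-t_0}.$$

*Step 2: A bound on each fiber.* The functions

$$F_j(u,u')=\iint K_2(y,y')^j\,p(u,y)p(u',y')\,dy\,dy'$$

are log-concave on $\mathbb R^{2k_0}$. We have $\int F_j=Ee^{-j\|Z\|^2}$, where $Z=(Y-Y')/\sqrt2$ and $Y,Y'$ are independent copies of $y$ under $P$. Here $E\|Z\|^2=t_0$, and Proposition 1 applies with $T\le4N_*$. It gives $\int F_8\le e^{-8t_0+CN_*}$. Jensen's inequality gives $\int F_4\ge e^{-4t_0}$.

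By the Cauchy–Schwarz inequality, $F_4^2\le F_0F_8\le M^2F_8$. Squaring and integrating the first inequality of (B.2), applied to $F_4$, gives $\|F_4\|_\infty\int F_4\le4^{k_0}\int F_4^2$. Therefore

$$(\mathrm B.4)\qquad\|F_4\|_\infty\le M^2e^{-4t_0+CN_*}.$$

*Step 3: Expectations under $\nu$.* Let $E$ be a subspace of dimension $m$. Let $E_2$ be its projection on the $y$-space, and put $E'=\mathbb R^{k_0}\oplus E_2\supseteq E$. Let $W$ be the function in (B.2) for the density of $P_{E'}$, viewed as a function on $\mathbb R^d$. Integrating the first inequality of (B.2) over $E_2$ gives

$$(\mathrm B.5)\qquad\int e^{W/2}p(u,y)\,dy\le2^mM\qquad\text{for almost every }u.$$

Let $q=(e^{W/4}p)^{1/2}$, with $q=0$ where $p=0$. Let $\mathcal T$ be the operator on $L^2(dx)$ with kernel $q(x)K(x,x')q(x')$. As convolution operators, $0\preceq K_1\preceq(2\pi)^{k_0/2}I$ and $K_2\succeq0$. So

$$\|\mathcal T\|\le(2\pi)^{k_0/2}\operatorname*{ess\,sup}_u\|\mathcal T_u\|,$$

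where $\mathcal T_u$ has kernel $q(u,y)K_2(y,y')q(u,y')$. Bound $\|\mathcal T_u\|$ by the Hilbert–Schmidt norm and apply the Cauchy–Schwarz inequality:

$$\|\mathcal T_u\|^2\le F_4(u,u)^{1/2}\int e^{W/2}p(u,y)\,dy.$$

With (B.4) and (B.5), this gives $\|\mathcal T\|\le2^{m/2}Ve^{-t_0+CN_*}$.

On the other hand, test $\mathcal T$ on the unit vector $a\sqrt p$. By (2.1) and Jensen's inequality,

$$\|\mathcal T\|\ge\langle a,\mathcal K_Pa\rangle\,Ee^{[W(X)+W(X')]/8}\ge\langle a,\mathcal K_Pa\rangle\,e^{E_\nu W/4}.$$

Comparing the two bounds and using (B.3), we find

$$E_\nu W\le CN_*+2m\log2.$$

*Step 4: The covariance of $\nu$.* Let $\tilde X\sim P$ be independent of $X\sim\nu$. Fix $x$. By the second inequality of (B.2), the projection of $(x+\tilde X)/2$ on $E'$ has density at most $2^{m+k_0}e^{W(x)/2}$ with respect to $P_{E'}$.

Let $\mu'$ be the law of the projection of $(X+\tilde X)/2$ on $E$. Relative entropy is convex and decreases under projections, so

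$$\mathrm{KL}(\mu'\,\|\,P_E)\le(m+k_0)\log2+\tfrac12E_\nu W\le CN_*+2m.$$

Moreover, $\mu'$ is log-concave and $\operatorname{Cov}\mu'\succeq\frac14\operatorname{Cov}\nu_E$. By Lemma 2, the covariance eigenvalues of $\nu$ satisfy

$$\sigma_k^2\le Cv_1(1+N_*/k)^2.$$

*Step 5: The Poincaré constant.* Write $X=EX+X_1+X_2$, where $X_1$ is the component in the span of the top $\min(d,\lceil N_*\rceil)$ eigenvectors of $\operatorname{Cov}\nu$. By Step 4,

$$E\|X_1\|^2\le Cv_1(1+N_*^2),\qquad\|\operatorname{Cov}X_2\|\le Cv_1.$$

Let $f$ be 1-Lipschitz. The second part of (L4), applied to $X_2$, gives

$$\operatorname{Var}f(X)\le2E\|X_1\|^2+2\operatorname{Var}f(EX+X_2)\le Cv_1(N_*^2+\log2d).$$

By the first part of (L4), $\mathsf C(\nu)$ obeys the same bound. Lemma 1 now gives the theorem. □
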